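\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\SPS}{\Sigma\Pi\Sigma}
\newcommand{\spn}[1]{\langle #1\rangle}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\ord}{ord}

\title{Simple reconstruction of depth three arithmetic circuits\\ with top fan-in two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Sinha's reconstruction theorems for a sum of two products of linear forms
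over a finite field $\F$. Let $f$ be such a sum, of degree $d$ in $n$ variables and of rank
$r\ge5$, given by a black box. In every characteristic, we obtain randomized algorithms with the
following guarantees.
\begin{itemize}
\item $[$Low rank$]$: A depth three circuit for $f$ with top fan-in at most $d^{r-1}$ is found in
time $(nd^{r}\log|\F|)^{O(1)}$.
\item $[$High rank$]$: If $r\ge136\log d$, a depth three circuit for $f$ with top fan-in two is
found in time $(nd\log|\F|)^{O(1)}$.
\end{itemize}
Sinha's polynomial time algorithm needs $r=\Omega(\log^3d)$. Its analysis uses a Sylvester--Gallai
type theorem, rank bounds for depth three identities, and lower bounds for locally decodable codes.
All three are replaced here by one elementary fact: a non-zero function on $\F^k$ that sums to zero
along every axis-parallel line is non-zero at $2^k$ or more points.
\end{abstract}

\section{Introduction}

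To reconstruct an arithmetic circuit is to produce a small circuit for a polynomial that can only
be evaluated. For depth three circuits with one product gate, this is black-box factoring
\cite{KT90}. The next case is the subject of this paper:

\begin{quote}
\emph{From evaluations of a sum of two products of linear forms over a finite field $\F$, find a
depth three circuit for it, preferably with two product gates.}
\end{quote}

Shpilka \cite{Shp09} solved this in time quasi-polynomial in the number of variables $n$, the
degree $d$, and $|\F|$. Karnin and Shpilka \cite{KS09} extended his work to any constant number of
product gates. Sinha treated two gates, first in characteristic zero \cite{Sin16} and then over all
finite fields \cite{Sin22}. The algorithms of \cite{Sin22} depend polynomially on $\log|\F|$, and
take polynomial time overall when the rank is $\Omega(\log^3d)$. More recently, quasi-polynomial
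algorithms were found by Saraf and Shringi \cite{SS25} for three gates over $\mathbb R$ and
$\mathbb C$, and by Saraf, Shringi and Varadarajan \cite{SSV25} for any constant number of gates
over these fields and finite fields of large characteristic. These later results do not imply the
theorems of \cite{Sin22}, for which we know of no proof other than the original one.

That proof is long, which suggests two questions. {\bf (Q1)} Can the theorems be derived directly
from general purpose algebraic algorithms? {\bf (Q2)} Is rank $\Omega(\log^3d)$ needed for
polynomial time? We show that they can be so derived, and that logarithmic rank suffices.

\subsection{Our Results}

\paragraph{Notation and Preliminaries:}
Logarithms are binary and $d\ge2$. A $\SPS(s,n,d,\F)$ circuit is a sum of $s$ products, each of $d$
linear forms in $\F[x_1,\dots,x_n]$. For $s=2$, pulling out the greatest common divisor of the
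products gives $G(T_1+T_2)$ with $T_1,T_2$ coprime. The linear factors of $T_1T_2$ are the
\emph{gate forms}, and the dimension of their span is the \emph{rank} of the circuit. The least
rank of such a circuit for $f$ is $\rank(f)$. As in \cite{Sin22}, queries may come from an
extension field. We use the smallest extension $\K\supseteq\F$ whose size exceeds a sufficiently
large fixed power of $nd$. All output circuits are over $\F$.

In the statements below, the input consists of $n$, $d$ and a black box for a polynomial $f$ that
has a $\SPS(2,n,d,\F)$ circuit. The algorithms are randomized and succeed with probability
$1-o(1)$.

\begin{theorem}[Low rank reconstruction]\label{thm:low}
If $r=\rank(f)\ge5$, then a $\SPS(s,n,d,\F)$ circuit for $f$ with $s\le d^{r-1}$ can be found in
time $(nd^{r}\log|\F|)^{O(1)}$.
\end{theorem}

\begin{theorem}[High rank reconstruction]\label{thm:high}
If $\rank(f)\ge136\log d$, then a $\SPS(2,n,d,\F)$ circuit for $f$ can be found in time
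$(nd\log|\F|)^{O(1)}$.
\end{theorem}

\begin{itemize}
\item Theorems 1 and 2 of \cite{Sin22} follow on taking $r=O(\log^3d)$ and $r=\Omega(\log^3d)$
respectively. The constant $136$ has not been optimized.
\item The rank is not part of the input. It can be computed in polynomial time
(Lemma~\ref{lem:span}). Choosing the appropriate algorithm therefore handles every $f$ of rank at
least $5$ in time $(nd^{\log d}\log|\F|)^{O(1)}$.
\item Circuits with affine forms are handled by homogenizing, as in \cite{Sin22}. This keeps the
rank or raises it by one, so the top fan-in in Theorem~\ref{thm:low} is then at most $d^r$.
\end{itemize}

The theorems rest on two propositions, both proved here in full. The terms they use are defined in
Section~\ref{sec:defs}. The first produces a short list containing the gate forms of a fixed
circuit of least rank.

\begin{proposition}\label{prop:list}
If $\rank(f)\ge5$, then in time $(nd\log|\F|)^{O(1)}$ one can find a set $\cL$ of at most $3d^{14}$
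splitting forms (Definition~\ref{def:split}) that contains every gate form.
\end{proposition}

The second says that a sparse weight on linear forms cannot cancel out in many independent
directions. Here $X_te$ is the X-ray of $e$ along $t$ (Definition~\ref{def:xray}).

\begin{proposition}\label{prop:xray}
Let $e$ be a non-zero weight supported on fewer than $2^k$ forms.
\begin{enumerate}
\item If $p,t_1,\dots,t_k$ are independent and $e(p)\ne0$, then some $X_{t_i}e$ is non-zero
somewhere on $p+\spn{t_1,\dots,t_k}$.
\item The forms $t$ with $X_te=0$ span a space of dimension at most $k$.
\end{enumerate}
\end{proposition}

\subsection{Ideas and analysis of main algorithms}

Let $h$ be what remains of $f$ after all its linear factors are divided out.

\subsubsection{Theorem \ref{thm:low}: Key ideas for Algorithm \ref{alg:low}}
As in \cite{Shp09,Sin22}, we interpolate $h$ in a basis of the span of the gate forms. No search
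for this basis is needed, because $\cL$ has exactly that span.

\subsubsection{Theorem \ref{thm:high}: Key ideas for Algorithm \ref{alg:high}}
The plan is Shpilka's \cite{Shp09}: find $\Theta(\log d)$ independent factors of one product gate,
and recover the other gate from its images modulo these factors. We carry out both steps
differently. The members of $\cL$ that are not gate forms span only $O(\log d)$ dimensions. Hence,
for a suitable constant $C$, \emph{any} $C\log d$ independent members of $\cL$ include enough
factors of one gate. Such a set has only $d^{O(1)}$ subsets, and we try them all. For the right
subset, the multiplicities in the other gate are the unique solution of a linear system over $\Q$.

\paragraph{Comparison with algorithm in \cite{Sin22}:}
There the independent factors are located through a theorem on ordinary lines. The other gate is
assembled by Shpilka's gluing procedure, whose analysis uses locally decodable codes. A separate
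algorithm is needed when some $T_i$ is a power of a form. None of these is used here. The
$O(\log d)$ bound on false candidates is due to Sinha, who derives it for rank $\Omega(\log^3d)$
from the rank bound of \cite{SS13}. Lemma~\ref{lem:spurious} proves it directly, by an averaging
argument that works at logarithmic rank.

\subsubsection{Proposition \ref{prop:list}: Key ideas}
This part follows the route of \cite{Sin22}. Few subspaces of co-dimension two lie in the zero set
of $h$, they can be found from restrictions to a constant number of variables, and pairs of them
reveal gate forms. In particular, Lemma~\ref{lem:count} is Sinha's counting argument with its two
cases merged. We shorten the rest in three ways. The Schwartz--Zippel lemma replaces the appeal to
effective Hilbert irreducibility. Solutions are extended one variable at a time, so they need not
be matched across restrictions. Finally, one extra factorization per subspace finds the gate forms
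that pairs of subspaces miss. This last step is what removes the separate algorithm.

\subsubsection{Proposition \ref{prop:xray}: Key ideas}
Each direction of cancellation doubles the support. This is the classical argument for the distance
of a product of parity check codes \cite{Eli54}. Related doubling arguments appear in \cite{SS11}
and in \cite[Section 6]{Sin22}, where the idea is credited to Kayal. The word ``X-ray'' is borrowed
from discrete tomography.

\section{Preliminaries}

\subsection{Notations and definitions}\label{sec:defs}

We write $[n]=\{1,\dots,n\}$, and $\spn{\cdot}$ for linear span. A \emph{form} is a non-zero linear
form, over $\F$ unless another field is specified. In sets and counts, proportional forms are
identified. A \emph{plane} is a two-dimensional space of linear forms. For a form or a space of
forms $W$, we write $g\bmod W$ for the image of $g$ in $\F[\mathbf x]/(W)$, which is again a
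polynomial ring. A polynomial \emph{splits} if it is a non-zero scalar times a (possibly empty)
product of forms.

Fix a circuit $f=G(T_1+T_2)$ of rank $r=\rank(f)\ge5$. It has at most $2d$ gate forms, so $d\ge3$.
Since $T_1,T_2$ are coprime and non-constant, $f\neq0$. Let $h$ be $f$ divided by all its linear
factors over $\F$, with multiplicity. Then
\begin{equation}\label{eq:h}
T_1+T_2=h\cdot(\text{a polynomial that splits}).
\end{equation}
Moreover $h$ is not constant. Otherwise $f=P\ell$ with $P$ split and $\ell$ a form, and
$f=P(\ell-m)+Pm$ has rank $2$ for any form $m$ independent of $\ell$.

\begin{definition}[Splitting and spurious forms]\label{def:split}
A form $t$ is \emph{splitting} if $h\bmod t$ splits. It is \emph{spurious} if it is splitting but
is not a gate form.
\end{definition}

Every gate form is splitting: if $\ell\mid T_i$, then $h\bmod\ell$ divides $T_{3-i}\bmod\ell\ne0$.

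\begin{definition}[Weights and X-rays]\label{def:xray}
A \emph{weight} is a function $e$ from forms to $\Q$ that is equal on proportional forms. Its
\emph{X-ray} along a form $t$ is the function
\[
X_te(p)=\sum_{a\in\F}e(p+at),\qquad p\notin\spn t .
\]
Thus $X_te(p)$ is the total weight of the forms other than $t$ in the plane $\spn{t,p}$.
\end{definition}

For a quotient $R$ of split polynomials, let $\ord R$ be the weight that gives each form its
exponent in $R$. If $t$ divides neither the numerator nor the denominator, then
\begin{equation}\label{eq:xray}
X_t(\ord R)(p)=\text{the exponent of }p\bmod t\text{ in }R\bmod t .
\end{equation}

\subsection{Known results}

We use three general purpose tools. Versions of all three are also used in \cite{Sin22}.

\begin{lemma}[Schwartz--Zippel \cite{Sch80,Zip79}]\label{lem:sz}
A non-zero polynomial of degree $D$ over $\K$ vanishes at a uniformly random point with probability
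at most $D/|\K|$. In particular, black boxes can be tested for being zero.
\end{lemma}

\begin{lemma}[Black-box factoring \cite{KT90,Kal95}]\label{lem:factor}
Given a black box for a non-zero $g\in\F[x_1,\dots,x_n]$ of degree at most $d$, its linear factors
and their multiplicities can be found in randomized time $(nd\log|\F|)^{O(1)}$.
\end{lemma}

\begin{lemma}[Zero-dimensional systems \cite{DFGS91,LL91}, with root finding \cite{Ber70}]
\label{lem:solve}
Suppose $m$ polynomials over $\K$, of degree at most $d$ in at most ten unknowns, have finitely
many common zeros over $\overline\K$. Then the common zeros with coordinates in $\K$ can be listed
in randomized time $(md\log|\K|)^{O(1)}$.
\end{lemma}

By repetition, we may assume that with probability $1-o(1)$ all calls to these subroutines are
answered correctly. We argue on that event, and stop any run that exceeds its time bound. We also
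use two routine facts. A polynomial of degree at most $d$ in $v$ variables can be interpolated from
a grid of $(d+1)^v$ points. A black box can be divided by known linear factors, by interpolating
along a line through the query point.

\section{Low Rank Reconstruction: Proof of Theorem \ref{thm:low}}

\begin{algorithm}[H]
\caption{Low rank reconstruction}\label{alg:low}
\begin{enumerate}
\item Compute the linear factors of $f$, a black box for $h$, and the set $\cL$ of
Proposition~\ref{prop:list}.
\item Choose a basis $y_1,\dots,y_r$ of $\spn\cL$ and interpolate $h$ as a polynomial in
$y_1,\dots,y_r$.
\item Multiply each term by the linear factors of $f$ and {\bf return} the sum.
\end{enumerate}
\end{algorithm}

\begin{lemma}\label{lem:span}
$\spn\cL$ equals the span of the gate forms, and $h$ is a polynomial in any basis of it.
\end{lemma}
\begin{proof}
Choose coordinates in which the gate forms span $E=\spn{x_1,\dots,x_r}$. As a divisor of $T_1+T_2$,
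the polynomial $h$ involves only $x_1,\dots,x_r$. A form $t\notin E$ can be taken as the coordinate
$x_n$, and then $h\bmod t=h$, which does not split. So $\cL\subseteq E$. Conversely, $\cL$ contains
the gate forms.
\end{proof}

The output is therefore a circuit for $f$. Its product gates correspond to monomials of the
homogeneous polynomial $h$. Since $d\ge3$ and $r\ge5$, their number is at most
\[
\binom{d+r-1}{r-1}=\prod_{j=1}^{r-1}\Bigl(1+\frac dj\Bigr)
\le d^{r-1}\prod_{j=1}^{r-1}\Bigl(\frac13+\frac1j\Bigr)\le d^{r-1}.
\]
Step 1 takes polynomial time, and the other steps take time $(nd^r\log|\F|)^{O(1)}$. \qed

\section{High Rank Reconstruction: Proof of Theorem \ref{thm:high}}

Put $k=\lceil16\log d\rceil$. Then $r\ge8k$ and $2^k>3d^{14}+d>2d$.

\begin{algorithm}[H]
\caption{High rank reconstruction}\label{alg:high}
\begin{enumerate}
\item Compute $\cL$. Let $\cM$ consist of $\cL$ and the linear factors of $f$, so that $|\cM|<2^k$.
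\item Pick any $4k$ independent forms in $\cL$. For each subset $\cB$ of $k+1$ of them, do the
following, passing to the next subset if a step fails.
\begin{enumerate}
\item Write $f=Hg$, where $H$ is the product, with multiplicity, of the linear factors of $f$ that
lie in $\cB$. For each $t\in\cB$, factor $g\bmod t$ into forms.
\item Find a weight $e$ supported on $\cM$ that solves the linear system
\[
X_te(p)=\text{the exponent of }p\bmod t\text{ in }g\bmod t
\qquad(t\in\cB,\ p\in\cM\setminus\{t\}).
\]
Check that its values are non-negative integers with sum $\deg g$. Put $P=\prod_{m\in\cM}m^{e(m)}$.
\item For one $t\in\cB$, compare factorizations to find $c\in\F$ with $g\equiv cP\pmod t$. Factor
$g-cP$ into forms and {\bf return} $cHP+H(g-cP)$.
\end{enumerate}
\end{enumerate}
\end{algorithm}

Whatever is returned is a sum of two products of $d$ forms, and it equals $f$. So we only need one
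subset to succeed. By Lemma~\ref{lem:spurious} below, at least $2k+1$ of the $4k$ chosen forms are
gate forms. Hence $k+1$ of them divide the same $T_i$, and this subset succeeds by
Lemma~\ref{lem:glue}.

There are at most $2^{4k}=d^{O(1)}$ subsets. Each costs $O(k)$ factorizations and the solution of a
linear system of size $d^{O(1)}$ with entries in $\{0,\dots,d\}$. The total time is
$(nd\log|\F|)^{O(1)}$. It remains to prove the two lemmas.

\subsection{Reconstruction when $\cB$ divides one gate}

\begin{lemma}\label{lem:glue}
If all forms of $\cB$ divide the same $T_i$, then Steps 2(a)--(c) return a circuit.
\end{lemma}
\begin{proof}
Say $i=1$. No form of $\cB$ divides $T_1+T_2$, so $H\mid G$ and $g=S_1+S_2$ with $S_j=(G/H)T_j$.
Each $t\in\cB$ divides $S_1$ but not $g$. Hence $g\equiv S_2\not\equiv0\pmod t$, and Step (a)
succeeds. All factors of $S_2$ lie in $\cM$, so by \eqref{eq:xray} the weight $\ord S_2$ solves the
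system in Step (b).

Let $\delta$ be the difference of two solutions, and let $t\in\cB$. If the plane $\spn{t,p}$
contains a member of $\cM\setminus\{t\}$, the system gives $X_t\delta(p)=0$. If it does not, every
term of $X_t\delta(p)$ is zero. So $X_t\delta=0$ for $k+1$ independent forms $t$, and Part 2 of
Proposition~\ref{prop:xray} forces $\delta=0$. Thus $e=\ord S_2$, and Step (c) finds $cP=S_2$ and
$g-cP=S_1$.
\end{proof}

\subsection{Spurious forms span a small space}

\begin{lemma}\label{lem:spurious}
The spurious forms span a space of dimension less than $2k$.
\end{lemma}
\begin{proof}
Let $e=\ord(T_1/T_2)$. Its support is the set of gate forms, of size at most $2d<2^k$. We first
show that for each spurious $t$,
\begin{equation}\label{eq:small}
X_te\text{ vanishes outside a space }N_t\ni t\text{ with }\dim(N_t/\spn t)\le2k .
\end{equation}
Work in $\F[\mathbf x]/(t)$, where $T_1$ and $T_2$ remain non-zero. Write $T_1=DA$ and $T_2=DB$,
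with $A,B$ split, coprime and of equal degree. By \eqref{eq:xray}, $X_te(p)\ne0$ only if $p$
divides $AB$ in this ring. So it suffices to show that the factors of $A$, and likewise those of
$B$, span at most $k$ dimensions.

We may assume $A,B$ are non-constant. Then $C=A+B$ is non-zero and coprime to both. As $t$ is
splitting, \eqref{eq:h} shows that $DC$, and hence $C$, splits. The weight $\ord(C/B)$ is non-zero
and is supported on at most $2d$ forms. Modulo any linear factor of $A$ we have $C/B=1$, so the
X-ray of this weight along that factor is zero. By Part 2 of Proposition~\ref{prop:xray}, the
factors of $A$ span at most $k$ dimensions. The same holds for $B$ by symmetry, which proves
\eqref{eq:small}.

Now suppose $t_1,\dots,t_{2k}$ are independent and spurious. Each space
$V_i=N_{t_i}+\spn{t_1,\dots,t_{2k}}$ has dimension at most $4k$. Take $8k$ independent gate forms.
Each $V_i$ contains at most half of them, so one of them, say $p$, lies in at most half of the
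$V_i$. Renumber so that $p\notin V_1,\dots,V_k$. Then $p,t_1,\dots,t_k$ are independent, and
$p+\spn{t_1,\dots,t_k}$ is disjoint from each of $V_1,\dots,V_k$. By \eqref{eq:small}, all of
$X_{t_1}e,\dots,X_{t_k}e$ vanish on this coset. Since $e(p)\ne0$, this contradicts Part 1 of
Proposition~\ref{prop:xray}.
\end{proof}

\section{Proof of Proposition \ref{prop:list}}

Call a plane $W$ \emph{vanishing} if $h\bmod W=0$. Call it \emph{mixed} if $W=\spn{\ell,m}$ for
forms $\ell\mid T_1$ and $m\mid T_2$. We count the vanishing planes, list the mixed ones among
them, and read off the gate forms.

\subsection{Counting vanishing planes}

Call a form \emph{special} if it is a gate form, or if it spans $U_3\cap(U_1+U_2)$ for some mixed
planes $U_1,U_2,U_3$, not necessarily distinct. There are at most $d^6+2d$ special forms. They are
defined over $\F$, so none of them divides $h$. We state the count in a way that also applies to
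restrictions of $T_1,T_2,h$.

\begin{lemma}[after \cite{Sin22}]\label{lem:count}
Over $\overline\F$, let $T_1,T_2$ be coprime products of at most $d$ forms each, whose factors
together span at least five dimensions. Let $h$ be a divisor of $T_1+T_2$ that no special form
divides. Then $h$ has at most $2d^7$ vanishing planes over $\overline\F$.
\end{lemma}
\begin{proof}
We claim that every vanishing plane $W$ contains a special form. Assume $W$ contains no gate form.
Then $T_1\equiv-T_2\not\equiv0\pmod W$. By unique factorization, each gate form is proportional
modulo $W$ to a factor of the other $T_i$. So it lies in a mixed plane $U$ with $\dim(U\cap W)=1$.
Hence the mixed planes with this property span at least five dimensions. Since $\dim W=2$, we can
choose $U_1,U_2$ among them, possibly equal, so that $U_1+U_2$ contains all the intersections
$U\cap W$. Since $\dim(U_1+U_2)\le4$, some $U_3$ among them is not contained in $U_1+U_2$. Then
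$U_3\cap(U_1+U_2)$ has dimension at most one and contains $U_3\cap W$. The two are therefore equal,
which proves the claim.

A vanishing plane through a special form $p$ is determined by a linear factor of $h\bmod p\ne0$.
So there are at most $d(d^6+2d)\le2d^7$ vanishing planes.
\end{proof}

\subsection{Listing vanishing planes}

\begin{lemma}\label{lem:planes}
In time $(nd\log|\F|)^{O(1)}$ one can find a set $\cW$ of at most $2d^7$ planes over $\F$ that,
with probability $1-o(1)$, contains every mixed vanishing plane.
\end{lemma}
\begin{proof}
Assume $n\ge6$. (If $n=5$, add an unused variable and discard at the end any plane that involves
it.) Choose a uniformly random matrix $\mathbf A\in\K^{n\times n}$. For a polynomial $q$ and
$I\subseteq[n]$, let $q_I$ be $q(\mathbf{Ax})$ with the variables outside $I$ set to zero. With
probability $1-O((n+d^7)/|\K|)$, the matrix is invertible and the following hold.
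\begin{enumerate}
\item[(i)] For $j\le6$, any $j$ independent gate forms $\ell$ have independent restrictions
$\ell_{[j]}$.
\item[(ii)] For every special form $p$, we have $p_{[2]}\nmid h_{[2]}$.
\end{enumerate}
Both follow from Lemma~\ref{lem:sz} and a union bound. For (i), we need $O(d^6)$ determinants to be
non-zero, and each is a non-zero polynomial of degree at most $6$ in $\mathbf A$. For (ii), let
$\mathbf a,\mathbf b$ be the first two columns of $\mathbf A$. The form $p$ vanishes at
$p(\mathbf b)\mathbf a-p(\mathbf a)\mathbf b$, so it suffices that
$h(p(\mathbf b)\mathbf a-p(\mathbf a)\mathbf b)\ne0$. This is a polynomial of degree at most $2d$
in $\mathbf a,\mathbf b$. It is non-zero: as $p\nmid h$, over $\overline\F$ we can arrange
$p(\mathbf a)=0$, $h(\mathbf a)\ne0$ and $p(\mathbf b)=1$.

Let $I\supseteq[6]$. By (i), the map $q\mapsto q_I$ is injective on the span of any six gate forms.
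So $(T_1)_I$ and $(T_2)_I$ are coprime, their factors span at least five dimensions, and their
special forms are the restrictions of the original special forms. By (ii), none of these divides
$h_I$. Thus Lemma~\ref{lem:count} applies to $h_I$. In particular, over $\overline\F$ there are at
most $2d^7$ tuples $(u_j,v_j)_{j\in I\setminus[2]}$ such that $h_I$ vanishes modulo
\begin{equation}\label{eq:plane}
\Bigl\langle\,x_1-\sum_ju_jx_j,\ \ x_2-\sum_jv_jx_j\Bigr\rangle .
\end{equation}
Let $\cZ_I$ be the set of such tuples with entries in $\K$.

For $I=[6]\cup\{i\}$ with $6\le i\le n$, we compute $\cZ_I$ directly. Interpolate $h_I$, substitute
for $x_1$ and $x_2$ according to \eqref{eq:plane}, and set all coefficients to zero. This gives
$d^{O(1)}$ equations of degree at most $d$ in at most ten unknowns, which Lemma~\ref{lem:solve}
solves.

Next we compute $\cZ_{[i]}$ for $i=7,\dots,n$ in turn. Setting variables to zero shows that every
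tuple in $\cZ_{[i]}$ consists of a tuple in $\cZ_{[i-1]}$ followed by the last pair of a tuple in
$\cZ_{[6]\cup\{i\}}$. There are at most $4d^{14}$ such combinations, and we test each by
Lemma~\ref{lem:sz}.

By (i) with $j=2$, every mixed plane has the shape \eqref{eq:plane} in the new coordinates. To
obtain $\cW$, transform the planes given by $\cZ_{[n]}$ back to the original coordinates, and keep
those whose reduced echelon basis is over $\F$.
\end{proof}

\subsection{From planes to gate forms}

\begin{algorithm}[H]
\caption{The list $\cL$}\label{alg:list}
\begin{enumerate}
\item Compute a black box for $h$ and the set $\cW$ of Lemma~\ref{lem:planes}.
\item Collect every form that spans the intersection of two planes in $\cW$.
\item For each $W\in\cW$, choose coordinates over $\F$ with $W=\spn{x_1,x_2}$, and collect the
linear factors of $h-h(x_1,x_2,0,\dots,0)$.
\item {\bf Return} the collected forms $t$ for which $h\bmod t$ splits.
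\end{enumerate}
\end{algorithm}

The polynomial factored in Step 3 is non-zero. Otherwise $h$ would be homogeneous and non-constant
in two variables. It would then have a linear factor over $\overline\F$, and so infinitely many
vanishing planes, against Lemma~\ref{lem:count}. Hence at most $\binom{2d^7}{2}+2d^8\le3d^{14}$
forms are collected. By Lemmas~\ref{lem:sz}, \ref{lem:factor} and~\ref{lem:planes}, the running
time is $(nd\log|\F|)^{O(1)}$.

Gate forms pass Step 4, so it remains to show that each gate form $\ell$ is collected. Say
$\ell\mid T_1$. Then $h\bmod\ell$ is a non-constant divisor of $T_2\bmod\ell$, so
\[
h\equiv c\,m_1\cdots m_j\pmod\ell
\]
for a scalar $c$ and forms $m_1,\dots,m_j$ dividing $T_2$, with $j\ge1$. Each plane
$\spn{\ell,m_i}$ is mixed and vanishing, so it lies in $\cW$. If two of these planes differ, Step 2
collects $\ell$. Otherwise they all equal one plane $W$. Write $h=c\,m_1\cdots m_j+\ell q$. In the
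coordinates of Step 3, the forms $\ell,m_1,\dots,m_j$ involve only $x_1,x_2$. Therefore
\[
h-h(x_1,x_2,0,\dots,0)=\ell\cdot\bigl(q-q(x_1,x_2,0,\dots,0)\bigr),
\]
and Step 3 collects $\ell$. \qed

\section{Proof of Proposition \ref{prop:xray}}

\begin{lemma}\label{lem:cube}
A non-zero function $\varphi:\F^k\to\Q$ that sums to zero along every axis-parallel line is
non-zero at $2^k$ or more points.
\end{lemma}
\begin{proof}
This is clear for $k=0$. For $k\ge1$, take a point of the support. The line through it in the last
direction contains a second one. So $\varphi$ is non-zero on two different slices on which the last
coordinate is constant. By induction, each slice contains at least $2^{k-1}$ points of the support.
\end{proof}

\paragraph{Proof of Part 1:}
If the conclusion fails, then $\varphi(a)=e(p+a_1t_1+\dots+a_kt_k)$ satisfies the hypothesis of
Lemma~\ref{lem:cube}. Distinct points $a$ give non-proportional forms, so $e$ is non-zero on at
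least $2^k$ forms, a contradiction.

\paragraph{Proof of Part 2:}
Take $p$ with $e(p)\ne0$. Among any $k+1$ independent forms there are $k$ whose span does not
contain $p$. By Part 1, the X-ray of $e$ along one of them is non-zero. \qed

\end{document}
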